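\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\def\R{\mathbb{R}}
\def\A{\mathbf{A}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\g{\mathbf{g}}
\def\ba{\mathbf{a}}
\def\br{\mathbf{r}}
\def\bu{\mathbf{u}}
\def\bP{\mathbf{P}}
\def\bxi{\boldsymbol{\xi}}

\title{\textbf{Accelerated Orthogonal Least-Squares Makes an Optimal Number of Passes over a Gaussian Dictionary}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
The Accelerated Orthogonal Least-Squares (AOLS) algorithm of Hashemi and Vikalo recovers a $k$-sparse vector in at most $k$ passes over the columns of an $n\times m$ Gaussian matrix. It tries to save passes by selecting $L$ columns at a time. We determine how many passes any algorithm with limited memory can save, allowing it unlimited computation. With $m^{1-\gamma}/k^4$ bits of memory, for any fixed $\gamma>0$, the worst case requires all $k$ passes. For wide matrices and $n\gg k\log m$, the smallest relative error attainable in $P<k$ passes is $\big(\frac{k\log m}{nP}\big)^{(1/2+o(1))P}$ as $P\to\infty$. A new convergence bound shows that AOLS with a suitable $L$ attains this error, including the constant $1/2$. Finally, we show that large memory does not remove the obstacle: recovering signals of dynamic range $m^{{\cal O}(P)}$ in $P$ passes takes $\Omega(mk\log m/P^4)$ bits. For constant $P$ and $n={\cal O}(k\log m)$, this is proportional to the number of entries of the matrix.
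\end{abstract}

\section{Introduction}
In large-scale sparse reconstruction, the expensive operation is a scan of the dictionary. We work with the noiseless model
\begin{equation}\label{eq:model}
\y=\A\x,
\end{equation}
where $\A\in\R^{n\times m}$ has independent ${\cal N}(0,1)$ entries and $\x$ has at most $k$ nonzero components. Orthogonal Least-Squares (OLS) scans all $m$ columns in order to select one. Hashemi and Vikalo \cite{hv} proposed AOLS, which makes the scan cheaper and anticipates later selections by keeping the best $L$ columns of each scan. Their guarantee, however, is $k$ iterations for every $L$. We ask how much anticipation is possible, for AOLS or for any other method. Earlier work on this question falls into three groups.

1) \textit{Iteration counts of greedy schemes.} With ${\cal O}(k\log m)$ Gaussian measurements, orthogonal matching pursuit \cite{tg} and OLS \cite{hv} recover a fixed signal in $k$ iterations. The selection rule of AOLS is that of Multiple OLS, analyzed under restricted isometry in \cite{wl}. CoSaMP \cite{nt}, subspace pursuit \cite{dm} and hard thresholding pursuit \cite{bfh} converge linearly and finish in ${\cal O}(k)$ iterations on every signal. Their contraction factors are controlled by a restricted isometry constant of size $\sqrt{k\log(m/k)/n}$. These are upper bounds for particular schemes.

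2) \textit{Oracle lower bounds.} Limits are known for first-order methods that run for a constant number of iterations \cite{cmw}, and for solving linear systems by matrix-vector products \cite{dem}. A scan can do more than a matrix-vector product, since it may apply any function to each column and react to the columns already seen.

3) \textit{Memory and communication lower bounds.} The bounds for regression in \cite{sd,ssv} concern a stream of fresh samples, that is, rows. When the columns are distributed, a communication lower bound is known for specially constructed dictionaries \cite{bellet}. Lower bounds on rounds usually come from pointer chasing \cite{nw}, which a reduction writes into the input. In \eqref{eq:model} there is no such freedom: the matrix is random, and $\y$ is known exactly from the start. We are not aware of an earlier multi-pass lower bound for this problem.

\subsection{Contributions}
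We first prove that, apart from ${\cal O}(k/L)$ iterations, AOLS reduces the error by an average factor of order $\sqrt{L\log m/n}$ per iteration (Theorem~\ref{thm:aols}). Thus the batch size takes the place of the sparsity in the usual contraction factor.

Our main result is a matching lower bound for all algorithms with limited memory (Theorem~\ref{thm:small}). It implies that the $k$ iterations of \cite{hv} cannot be reduced even to $k-1$. It also implies that AOLS attains the optimal exponent in the trade-off between passes and accuracy, and between passes and dynamic range. The hard signal consists of layers of decreasing magnitude, with the weaker layers earlier in the scan. A layer that has not been found acts as noise that hides the next one, so each pass uncovers only one layer.

This sharp result needs $m$ to be polynomially larger than $k$, and fewer than $m$ bits of memory. A second lower bound (Theorem~\ref{thm:large}) allows a larger dynamic range. In return it covers $n$ as large as $m^{1-\gamma}/P$, and memory within a factor polynomial in $P$ of the amount that makes one pass sufficient.

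We use several known ideas. The reversed order of the layers and the product structure of transcripts come from pointer chasing \cite{nw}. That a short message says little about a weak signal at a random position is familiar from distributed estimation \cite{shamir,bgmnw}. The Fourier step in Lemma~\ref{lem:smooth} is a continuous analogue of extracting randomness by adding a small-bias variable \cite{ds}.

\subsection{Organization}
Section~\ref{sec:pre} defines AOLS and the computational model. Section~\ref{sec:aols} proves the convergence rate of AOLS, and Section~\ref{sec:lb} proves the lower bounds. Section~\ref{sec:conc} concludes. The proof of one lemma is given in the appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
The columns of $\A$ are $\ba_j$. For an index set ${\cal S}$, $\A_{\cal S}$ is the corresponding submatrix and $\x_{\cal S}$ is $\x$ with the other entries set to zero. The \emph{dynamic range} of $\x$ is the ratio of its largest to its smallest nonzero magnitude. Unmarked vector norms are Euclidean, logarithms are natural, and $C$ denotes absolute constants. A Gaussian vector or matrix is always standard, and $\phi$ is the Gaussian density on $\R^n$. We write $D(X)$ for the relative entropy of the law of $X$ with respect to the Gaussian law on the same space.

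\subsection{The AOLS Algorithm}
Let ${\cal S}_i$ be the set selected after $i$ iterations, with ${\cal S}_0=\emptyset$. Let $\bP_i^\bot$ project onto the orthogonal complement of the selected columns, and put $\br_i=\bP_i^\bot\y$. Iteration $i$ adds the $L$ unselected indices with the largest scores
\[
|\ba_j^\top\br_{i-1}|\,/\,\|\bP_{i-1}^\bot\ba_j\|.
\]
The estimate $\hat\x_i$ is the least-squares fit on ${\cal S}_i$, and it is final once the residual vanishes. As in the analysis of \cite{hv}, the projections are exact. The restriction $L\le n/k$ in \cite{hv} leaves room for $k$ iterations. We run $P$ iterations and restrict $LP$ instead.

\subsection{Multi-Pass Algorithms}\label{sec:model}
A \emph{$(P,B)$-algorithm} knows $n,m,k$ and has free access to $\y$. It makes $P$ passes, each visiting $\ba_1,\dots,\ba_m$ in this order. Between visits it keeps a memory of $B\ge1$ bits, together with exact copies of at most $B$ columns whose indices are recorded in those bits. A column can be copied only while it is visited. Each column also has an unlimited scratch area, accessible only during its visits. The computation at a visit is measurable and may be randomized, but is otherwise unrestricted. The output is computed from $\y$ and the final memory. The algorithm is \emph{digital} if it keeps no exact copies. Ordinary streaming algorithms are digital.

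Running AOLS for $P$ iterations is a $(P,B)$-algorithm with $B={\cal O}(LP\log m)$. The memory holds the selected columns and the best $L$ candidates of the current pass. The vectors $\bP_i^\bot\ba_j$ updated by the recursion of \cite{hv} are kept in the scratch areas.

For the lower bounds we draw $\x$ from a fixed distribution, so we may assume that the algorithm is deterministic. We split the columns into consecutive blocks of equal size and give each block to a \emph{node}. Leftover columns lie outside the support; we condition on them and give them to all nodes. At its turn, a node simulates the algorithm on its block and announces the resulting memory. It can recompute its scratch areas from earlier announcements. A column is \emph{published} once a copy of it has been announced. Each node announces at most $PB$ bits and publishes at most $PB$ of its columns. The announcements up to a given turn form the \emph{transcript} $\Pi$.

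\section{The Convergence Rate of AOLS}\label{sec:aols}
\begin{theorem}\label{thm:aols}
Let $\x$ be a fixed $k$-sparse vector. Suppose $1\le L\le k$, $P\ge14k/L$ and $m\ge n\ge C_0LP\log m$, where $C_0$ is a sufficiently large absolute constant. With probability at least $1-2/m$,
\[
\|\hat\x_P-\x\|\le2\left(\frac{288\,L\log m}{n}\right)^{(P-7k/L)/2}\|\x\|.
\]
\end{theorem}
\begin{proof}
In this proof, divide $\A$ and $\y$ by $\sqrt n$; the selections do not change. With probability at least $1-1/m$, the Gram matrix of any $k+LP+1$ columns has its eigenvalues in $[0.99,1.01]$ \cite{bddw}. By taking Schur complements, the same holds for the Gram matrix of any $k$ unselected columns after projection by $\bP_i^\bot$.

Let ${\cal T}_i$ and ${\cal F}_i$ be the indices selected in iteration $i$ inside and outside the support. Put $\z_i=\x-\x_{{\cal S}_i}$ and $e_i=\|\z_i\|$. Then $\br_i=\bP_i^\bot\A\z_i$, the sequence $e_i$ is nonincreasing, and $\|\hat\x_P-\x\|\le2e_P$. We may assume $e_P>0$. Define
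\[
\eta_i=\frac{\|\A_{{\cal F}_i}^\top\br_{i-1}\|}{\|\br_{i-1}\|},\qquad
\zeta_i=\frac{|\langle\A\x_{{\cal T}_{i+1}},\bP_{i-1}^\bot\A\x_{{\cal T}_i}\rangle|}{\|\x_{{\cal T}_{i+1}}\|\,\|\bP_{i-1}^\bot\A\x_{{\cal T}_i}\|},
\]
with $0/0=0$ and $\zeta_P=0$.

Consider these quantities for a sequence of disjoint batches fixed in advance. Reveal the support columns and then $\A_{{\cal F}_1},\A_{{\cal F}_2},\dots$. Each $\A_{{\cal F}_i}$ is independent of the earlier columns, which determine $\br_{i-1}$. Hence $n\sum_i\eta_i^2$ is stochastically dominated by $\chi^2_{LP}$. Revealing the columns batch by batch gives the same conclusion for $n\sum_i\zeta_i^2$. There are at most $m^{LP}$ sequences, and $\Pr\{\chi_N^2>u\}\le2^{N/2}e^{-u/4}$. With probability at least $1-1/m$, all sequences, including the one AOLS chooses, therefore satisfy
\begin{equation}\label{eq:budget}
\sum_{i=1}^P(\eta_i^2+\zeta_i^2)\le\frac{24LP\log m}{n}\le\frac1{16}.
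\end{equation}

Call iteration $i$ \emph{regular} if $|{\cal F}_i|\ge L/2$ and $\eta_i^2\le L/(16k)$. The first condition fails at most $2k/L$ times. By \eqref{eq:budget}, the second fails at most $k/L$ times. In a regular iteration, an index that remains unselected scores no higher than any index in ${\cal F}_i$, so
\begin{equation}\label{eq:thr}
|\ba_j^\top\br_{i-1}|^2\le3\eta_i^2e_{i-1}^2/L\qquad(j\notin{\cal S}_i).
\end{equation}
On the support of $\z_{i-1}$, the vector $\A^\top\br_{i-1}$ is within distance $0.01e_{i-1}$ of $\z_{i-1}$. Restricting to the support of $\z_i$ gives
\[
e_i\le\big(\sqrt{3k/L}\,\eta_i+0.01\big)e_{i-1}\le e_{i-1}/2 .
\]

Now suppose that both $i$ and $i+1$ are regular, and let $\w=\x_{{\cal T}_{i+1}}$. This vector has at most $L$ nonzero entries, and $\|\w\|^2=e_i^2-e_{i+1}^2\ge\frac34e_i^2$. Using $\z_{i-1}=\z_i+\x_{{\cal T}_i}$ and \eqref{eq:thr}, we obtain
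\begin{align*}
0.85\|\w\|e_i\le\langle\A\w,\bP_{i-1}^\bot\A\z_i\rangle
&=\langle\A\w,\br_{i-1}\rangle-\langle\A\w,\bP_{i-1}^\bot\A\x_{{\cal T}_i}\rangle\\
&\le\|\w\|\big(\sqrt3\,\eta_i+1.01\zeta_i\big)e_{i-1}.
\end{align*}
Thus $e_i^2\le6(\eta_i^2+\zeta_i^2)e_{i-1}^2$. The number $N$ of such $i$ is at least $P-1-6k/L\ge P-7k/L\ge P/2$. By \eqref{eq:budget} and the inequality of arithmetic and geometric means,
\[
e_P^2\le\left(\frac{144LP\log m}{nN}\right)^{N}e_0^2\le\left(\frac{288L\log m}{n}\right)^{P-7k/L}\|\x\|^2.\qedhere
\]
\end{proof}

\section{Lower Bounds for Arbitrary Algorithms}\label{sec:lb}
\subsection{Lemmas}
The first lemma describes what a transcript reveals when $\y$ is unrelated to the matrix.
\begin{lemma}\label{lem:rect}
Fix $\y\in\R^n$ and run the nodes on a Gaussian matrix up to a fixed turn. Given $\Pi$, the blocks are independent. The unpublished columns of block $t$ are Gaussian, conditioned to lie in a set $E_t$ that depends only on $\y$ and on the transcript up to the latest turn of node $t$. The Gaussian measure $p_t$ of $E_t$ satisfies
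\[
\E\big[\log(1/p_t)\mid\text{the other blocks}\big]\le PB.
\]
If some columns are fixed in advance, the same holds for the remaining ones.
\end{lemma}
\begin{proof}
A transcript occurs exactly when each block produces its own announcements in response to the preceding ones. Once the published columns are substituted, this is a separate condition $E_t$ on the unpublished columns of each block. This proves the first assertions.

Now fix the other blocks. The bits of node $t$ take at most $2^{PB}$ values $d$, and $d$ determines which of its columns are published. Integrating first over the unpublished columns gives $\E[\mathbf 1\{d\text{ occurs}\}/p_t]\le1$. Hence $\E[1/p_t]\le2^{PB}$, and Jensen's inequality applies.
\end{proof}
Note that $\log(1/p_t)$ is the relative entropy of the conditional law in Lemma~\ref{lem:rect}. To divide it among columns, or combinations of columns, we use the entropy form of the geometric Brascamp--Lieb inequality \cite{cc,lehec}.
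\begin{lemma}\label{lem:bl}
Let $\bP_i$ be finitely many orthogonal projections on $\R^N$ with $\sum_ic_i\bP_i=\mathbf I$, where $c_i>0$. Every random vector $X$ satisfies $\sum_ic_iD(\bP_iX)\le D(X)$, where $\bP_iX$ is regarded as an element of the range of $\bP_i$.
\end{lemma}

The last lemma is needed only for large memory. Let $\x',\x''\in\R^{m'}$ be independent, each supported on $s$ uniformly random positions. The nonzero entries of $\x'$ are $\pm1/\sqrt s$ with independent uniform signs. Those of $\x''$ are independent and uniform on $[1,2]$. Let ${\cal G}$ be the set of $n\times m'$ matrices whose columns have norm at most $3\sqrt n$ and for which, for every unit vector $\bxi$, at most $3n$ columns satisfy $|\bxi^\top\ba_j|\le m^{-3}$.
\begin{lemma}\label{lem:smooth}
Let $0<\gamma<1$ and let $m$ be large. Suppose $8/\gamma\le s\le n\le m'\le m$, $n\ge2\log m$, and $3n/(m'-s)+1/m\le m^{-\gamma/2}$. A Gaussian matrix lies in ${\cal G}$ with probability at least $1-m^{-2}$. Moreover, let $\A',\A''$ be any random $n\times m'$ matrices such that $\A',\A'',\x',\x''$ are independent and $D(\A')<\infty$. For all $\z\in\R^n$, the density $f$ of $\A'\x'+m^{-4}\A''\x''$ satisfies
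\[
\|f-f(\cdot+\z)\|_{L^1}\le\frac{C\,D(\A')}{\gamma m's\log m}+2\Pr\{\A''\notin{\cal G}\}+\frac C{m^2}+8m^{12}\|\z\|_1.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\subsection{Small memory}
\begin{theorem}\label{thm:small}
Let $0<\gamma<1$, $1\le P<k$, $n\ge k\log m$ and $B\le m^{1-\gamma}/(kP)^2$. Put
\[
s=\left\lfloor\frac k{P+1}\right\rfloor,\qquad\rho=\sqrt{\frac{\gamma s\log m}{2n}}.
\]
There is a random $k$-sparse vector $\x$, independent of $\A$ and of dynamic range $\rho^{-P}$, such that the output $\hat\x$ of every $(P,B)$-algorithm satisfies
\[
\Pr\big\{\|\hat\x-\x\|\le\tfrac13\rho^P\|\x\|\big\}\le36\,m^{-\gamma/4}.
\]
The same bound holds for the probability of returning the support of $\x$.
\end{theorem}
\begin{proof}
We may assume $36m^{-\gamma/4}<1$; since $k^2\le m$, this gives $m\ge4k$. Use $T=P+1$ blocks of $m'=\lfloor m/T\rfloor$ columns. Number them backwards, so that each pass visits the nodes $T,T-1,\dots,1$. Since $m'-s\ge m/(2T)$,
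\begin{equation}\label{eq:delta}
\delta:=\left(\frac{3PB\,m^{\gamma/2}}{m'-s}\right)^{1/2}\le\frac{\sqrt{12}}{k}\,m^{-\gamma/4}<1.
\end{equation}

Layer $t$ consists of $s$ labels $l$, with distinct uniformly random positions $J_l$ in block $t$. The signal equals $\rho^{t-1}$ at these positions. Give each label an independent Gaussian vector $\g_l$ and set
\[
\y=\sum_{t=1}^T\rho^{t-1}\sum_{l\text{ in layer }t}\g_l.
\]
Start with an independent Gaussian matrix. To \emph{plant} label $l$ is to overwrite column $J_l$ with $\g_l$. Planting all labels yields the model \eqref{eq:model}, whose law is $\Pr$. Write $\Pr_t$ for the law in which only layer $t$ is left unplanted, and $\Pr_{t-1,t}$ for the law in which layers $t-1$ and $t$ are. The formula for $\y$ is the same in all cases. The \emph{record} consists of all the $\g_l$, all the $J_l$, and $\Pi$.

\smallskip
\textit{Step 1: An unplanted layer hides the next one.} We claim that, for $2\le t\le T$ and at any fixed turn, the laws of the record under $\Pr_{t-1}$ and $\Pr_{t-1,t}$ are within total variation distance $s\delta$. Plant the labels of layer $t$ one at a time. It suffices to show that planting one label $l$ changes the law by at most $\delta$.

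Let $\omega$ consist of all positions except $J_l$, and all vectors except $\g_l$ and those of layer $t-1$. The vectors of layer $t-1$ affect the run only through $\y$. Their conditional law given $(\omega,\y,\g_l,J_l,\Pi)$ is thus the same whether or not $l$ is planted, and we need only compare the laws of this tuple.

Subtract from $\y$ the terms determined by $\omega$ and normalize the result to a Gaussian vector. Its coordinates have squared correlation $r^2=\rho^2/(\rho^2+s)$ with those of $\g_l$. The density $\Lambda$ of this pair with respect to the product of its marginals has second moment
\[
(1-r^2)^{-n}=(1+\rho^2/s)^n\le m^{\gamma/2}
\]
under that product. Modify both experiments by drawing $\g_l$ independently of $(\omega,\y)$. Let $\mu$ and $\nu$ be the resulting laws of the tuple with and without planting $l$. The laws we must compare are $\Lambda\mu$ and $\Lambda\nu$.

In both modified experiments, given $(\omega,\y)$, the matrix is Gaussian apart from the columns fixed by $\omega$. The position $J_l$ is independent of the matrix and uniform on at least $m'-s$ columns. The only difference is that $\g_l=\ba_{J_l}$ under $\mu$, whereas $\g_l$ is independent of everything else under $\nu$.

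For an unpublished column $j$, let $h_j$ be the density of $\ba_j$ given $(\omega,\y,\Pi)$, relative to the Gaussian law. For a published column put $h_j=0$. With $h=h_{J_l}(\g_l)$, we have $\mu\ge h\nu$. By Lemmas~\ref{lem:rect} and~\ref{lem:bl}, the relative entropies of the unpublished columns of block $t$ not fixed by $\omega$ have expected sum at most $PB$. At most $PB$ columns of the block are published. The inequality $(1-h)_+^2\le2(h\log h-h+1)$ therefore gives
\[
\E_\nu(1-h)_+^2\le\frac{3PB}{m'-s}.
\]
Both $\Lambda\mu$ and $\Lambda\nu$ are probability measures, so their distance is at most $\E_\nu[\Lambda(1-h)_+]$. By the Cauchy--Schwarz inequality, this is at most $\delta$.

\smallskip
\textit{Step 2: The likelihood ratio of a layer.} Take $E_t$ and $p_t$ from Lemma~\ref{lem:rect}, with no columns fixed. Let $\tilde p_t$ be the Gaussian measure of the section of $E_t$ on which $\ba_{J_l}=\g_l$ for all $l$ in layer $t$. Define $\ell_t=\tilde p_t/p_t$. Set $\ell_t=\infty$ if $p_t=0$ or if one of these positions has been published. Then $\ell_t$ is a function of the record, and it changes only at the turns of node $t$.

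Whichever other layers are planted, the following holds:
\begin{equation}\label{eq:ratio}
\text{on }\{\ell_t<\infty\},\text{ planting layer $t$ multiplies the law of the record by }\ell_t.
\end{equation}
Indeed, condition on all vectors $\g_l$, all positions, and the other blocks. Then $\y$ is fixed, and $\Pi$ is determined by the bits and published columns of node $t$. For given bits that publish no position of layer $t$, the published columns have the Gaussian density multiplied by $\tilde p_t$ if the layer is planted, and by $p_t$ if it is not.

Under $\Pr_{t-1,t}$ the positions of layer $t$ are independent of the run, so $\ell_t=\infty$ has probability at most $sPB/m'\le s\delta$. Step 1 and \eqref{eq:ratio} give
\[
\Pr\nolimits_{t-1}\{\ell_t>2\}\le s\delta+\Pr\nolimits_{t-1,t}\{\ell_t>2\}\le2s\delta+\tfrac12\Pr\nolimits_{t-1}\{\ell_t>2\}.
\]
Hence $\Pr_{t-1}\{\ell_t>2\}\le4s\delta$ at any fixed turn.

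\smallskip
\textit{Step 3: One layer per pass.} Let $\tau_1$ be the start of the run. For $t\ge2$, let $\tau_t$ be the end of the turn of node $t$ in pass $t-1$. Let $\Sigma_t$ be the event that $\ell_t\le2$ at time $\tau_t$. The event $\Sigma_1$ is certain. Because the blocks are numbered backwards, node $t-1$ has no turn between $\tau_{t-1}$ and $\tau_t$. On $\Sigma_{t-1}$, we thus still have $\ell_{t-1}\le2$ at time $\tau_t$. Applying \eqref{eq:ratio} to layer $t-1$ at that time yields
\[
\Pr\{\Sigma_{t-1}\setminus\Sigma_t\}\le2\Pr\nolimits_{t-1}\{\Sigma_t^c\}\le8s\delta.
\]
Summing over $t$ gives $\Pr\{\Sigma_T^c\}\le8k\delta$.

\smallskip
\textit{Step 4: The output.} Let $\hat{\cal S}$ be any set of at most $2k$ indices computed from $\y$ and the final transcript. Under $\Pr_T$ it is independent of the positions of layer $T$, so it contains one of them with probability at most $2ks/m'$. Node $T$ has no turn after $\tau_T$. By \eqref{eq:ratio} and \eqref{eq:delta}, the corresponding probability under $\Pr$ is at most
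\[
8k\delta+4ks/m'\le28m^{-\gamma/4}+8k^2/m\le36m^{-\gamma/4}.
\]
This proves the claim about the support.

Finally, $\rho\le1/2$ gives $\frac13\rho^P\|\x\|<\frac12\rho^P\sqrt s$. If $\|\hat\x-\x\|$ is smaller than the latter quantity, then $\{j:|\hat x_j|\ge\rho^P/2\}$ has at most $k+s\le2k$ elements and contains a position of layer $T$. The same bound therefore applies.
\end{proof}

Taking $P=k-1$ gives the worst-case number of passes.
\begin{corollary}\label{cor:k}
Let $k\ge2$, $n\ge k\log m$ and $B\le m^{1-\gamma}/k^4$. For every $(k-1,B)$-algorithm there is a $k$-sparse vector whose support it recovers with probability at most $36m^{-\gamma/4}$.
\end{corollary}
AOLS with $L=1$ succeeds with high probability in $k$ passes when $n\ge Ck\log m$ \cite{hv}, so this bound is exact. For fewer passes, Theorems~\ref{thm:aols} and~\ref{thm:small} match in the exponent.

\begin{corollary}\label{cor:rate}
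Let $P<k\le m^{1/10}$ and $n\le m$, with $P\to\infty$ and $n/(k\log m)\to\infty$. Let $\epsilon^*$ be the infimum of the relative errors that a $(P,\lfloor\sqrt m\rfloor)$-algorithm can guarantee, with probability $1/2$, for each $k$-sparse vector. Then
\begin{equation}\label{eq:rate}
\log\frac1{\epsilon^*}=\Big(\frac12+o(1)\Big)P\log\frac{nP}{k\log m}.
\end{equation}
Let $R^*$ be the supremum of all $R$ for which such an algorithm recovers each $k$-sparse vector of dynamic range at most $R$ exactly, with probability $1/2$. If $P/\log k\to\infty$, then $\log R^*$ also equals the right-hand side of \eqref{eq:rate}. AOLS attains both exponents.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:small} with $\gamma=1/10$ gives $\epsilon^*\ge\rho^P/3$ and $R^*\le\rho^{-P}$, where $\rho^2\ge k\log m/(80nP)$.

Conversely, let $K=\log\min\{P,n/(k\log m)\}$ and $L=\lceil Kk/P\rceil$. Since $K\to\infty$ and $LP\le(K+1)k$, Theorem~\ref{thm:aols} eventually applies. AOLS then uses ${\cal O}(k^2\log m)=o(\sqrt m)$ bits. Also $7k/L=o(P)$ and $\log K=o(\log\frac{nP}{k\log m})$, which proves \eqref{eq:rate}. If the relative error of AOLS is below $1/(R\sqrt k)$, it has selected the whole support and its estimate is exact. The factor $\sqrt k$ is negligible in the exponent when $P/\log k\to\infty$.
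\end{proof}

\textit{Remark 1:} If $n$ is a sufficiently large constant multiple of $k\log m$, the choice $L=\lceil14k/P\rceil$ still matches the lower bound up to a constant in the exponent. For $k\le m^{1/10}$ and memory $\sqrt m$, a small relative error $\epsilon$ then takes $\Theta\big(\min\{k,\log(1/\epsilon)/\log\log(1/\epsilon)\}\big)$ passes.

\subsection{Large memory}
With many bits per column, a transcript can reveal a good deal about every layer, and Step 1 above fails. We show instead that the contribution of a layer keeps a smooth conditional density. This is enough to hide all the weaker layers.

\begin{theorem}\label{thm:large}
Fix $0<\gamma<1$ and let $m$ be sufficiently large. Suppose $n\ge k\log m$, $1\le P\le\gamma k/100$ and $nP\le m^{1-\gamma}$. There is a random $k$-sparse vector, independent of $\A$ and of dynamic range at most $m^{15P+19}$, whose support every digital $(P,B)$-algorithm recovers with probability at most
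\[
\frac{CP^4B}{\gamma\,mk\log m}+Cm^{-\gamma}.
\]
\end{theorem}
\begin{proof}
Put $T=P+2$, $s=\lfloor k/(2T)\rfloor$, $m'=\lfloor m/(2T)\rfloor$ and $\rho=m^{-15}$. These satisfy the conditions of Lemma~\ref{lem:smooth}. Layer $t$ now owns two adjacent blocks $\A_t',\A_t''$, held by different nodes. Each pass visits the layers in the order $T,\dots,1$. With independent copies $\x_t',\x_t''$ of the vectors in Lemma~\ref{lem:smooth}, let layer $t$ contribute
\[
\bu_t=\rho^{t-1}\big(\A_t'\x_t'+m^{-4}\A_t''\x_t''\big)
\]
to the measurements. The nonzero coefficients have magnitudes between $m^{-15P-19}$ and $1$. Write $\bu_{>t}=\sum_{i>t}\bu_i$. Let $Q_t$ be the law of the experiment in which the algorithm is given $\y=\bu_1+\dots+\bu_t$. The actual experiment is $Q_T$.

For fixed $\y$ and $\Pi$, define $F_t(\bu)$ as the prior density of $\bu_t$ at $\bu$, multiplied by the conditional probability, given $\bu_t=\bu$, that both blocks of layer $t$ lie in their sets from Lemma~\ref{lem:rect}. Given $\bu_1,\dots,\bu_T$, the vector $\y$ is fixed and the layers are independent. In every experiment, the joint density of $(\Pi,\bu_1,\dots,\bu_T)$ is therefore
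\begin{equation}\label{eq:prod}
\prod_{i=1}^TF_i(\bu_i),
\end{equation}
evaluated with the $\y$ of that experiment.

Let $\tau_1$ be the start. For $2\le t\le P+1$, let $\tau_t$ be the end of the two turns of layer $t$ in pass $t-1$. Define
\[
\Sigma_t=\big\{F_t(\bu_t)\le2F_t(\bu_t+\bu_{>t})\text{ at time }\tau_t\big\}.
\]
We compare $Q_T$ and $Q_t$ using the variables $\Pi$, $\y$ and $(\bu_i)_{i\ne t}$. Both changes of variables have unit Jacobian. With $\mathbf v=\y-\sum_{i<t}\bu_i$, factor $t$ in \eqref{eq:prod} is $F_t(\mathbf v-\bu_{>t})$ under $Q_T$ and $F_t(\mathbf v)$ under $Q_t$. The other factors agree. Consequently,
\begin{equation}\label{eq:dom}
Q_T(\Sigma_t\cap H)\le2Q_t(H)
\end{equation}
for every event $H$ in these variables, at any time from $\tau_t$ until the next turn of layer $t$. For $t\le P$, this includes $H=\Sigma_{t+1}^c$. The event $\Sigma_1$ involves no announcements and has the same probability in all experiments. It follows that
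\begin{equation}\label{eq:chain}
Q_T(\Sigma_{P+1}^c)\le2\sum_{t=1}^{P+1}Q_{t-1}(\Sigma_t^c).
\end{equation}

Under $Q_{t-1}$, the vector $\y$ is independent of layers $t,\dots,T$. Condition on $(\y,\Pi)$ at time $\tau_t$. By Lemma~\ref{lem:rect}, the objects $\A_t'$, $\A_t''$, $\x_t'$, $\x_t''$ and $\bu_{>t}$ are independent. The vectors $\x_t',\x_t''$ keep their prior laws, and $\bu_t$ has density proportional to $F_t$. For any density $f$,
\[
\int f(\bu)\,\mathbf 1\{f(\bu)>2f(\bu+\z)\}\,d\bu\le\|f-f(\cdot+\z)\|_{L^1}.
\]
Apply Lemma~\ref{lem:smooth} with $\z=\rho^{1-t}\bu_{>t}$ and average. The conditional relative entropy of $\A_t'$ has mean at most $PB$. The conditional probability of $\A_t''\notin{\cal G}$ has mean at most $m^{-2}$. Finally, $\E\|\z\|_1\le4n\rho$. Thus
\[
Q_{t-1}(\Sigma_t^c)\le\frac{CPB}{\gamma m's\log m}+\frac C{m^2}.
\]
Since $m's\ge mk/(CP^2)$, the right-hand side of \eqref{eq:chain} is at most $CP^4B/(\gamma mk\log m)+C/m$.

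Layer $P+1$ has no turn after $\tau_{P+1}$, so \eqref{eq:dom} with $t=P+1$ holds for the final transcript. It remains valid when $H$ also involves $\x_T'$, whose conditional law given the compared variables is the same in both experiments. Under $Q_{P+1}$, the vector $\x_T'$ is independent of the output. An output of at most $k$ indices then contains its support with probability at most $k/m'\le Cm^{-\gamma}$. Combining this with \eqref{eq:dom} and \eqref{eq:chain} proves the theorem.
\end{proof}

\textit{Remark 2:} Theorem~\ref{thm:large} is tight up to a factor polynomial in $P$. Consider the first $4k$ rows of $\A$. In these rows, the squared distance from a column to the span of $2k-1$ others is $\chi^2_{2k+1}$. By a union bound, all these distances exceed $m^{-2}$ with high probability, and then any $2k$ columns have smallest singular value at least $m^{-3}$. Store these rows to ${\cal O}(\log(mR))$ bits per entry. Thresholding the best $k$-sparse fit to them gives the support of any $k$-sparse signal of dynamic range at most $R$. One pass and ${\cal O}(Pmk\log m)$ bits therefore suffice for the signals of Theorem~\ref{thm:large}.

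\section{Conclusions and Future Work}\label{sec:conc}
For wide Gaussian dictionaries and limited memory, no algorithm improves on the $k$ iterations of \cite{hv} in the worst case. When the required accuracy or the dynamic range is bounded, selecting several columns at a time does save passes. In the regime of Corollary~\ref{cor:rate}, it achieves the best possible exponent.

We have not optimized the powers of $k$ and $P$ in the memory bounds, and the exact trade-off between memory, passes and dynamic range remains open. Our proofs also rely on a fixed scanning order and do not cover algorithms with random access to the columns.

\appendix
\section{Proof of Lemma~\ref{lem:smooth}}\label{app}
A Gaussian column has norm above $3\sqrt n$ with probability at most $e^{-2n}\le m^{-4}$. Take a net of the unit sphere with radius $m^{-3}/(3\sqrt n)$ and at most $m^{4n}$ points. If the norm bounds hold but the matrix is not in ${\cal G}$, some net point has inner product at most $2m^{-3}$ in magnitude with $3n$ columns. This has probability at most $m^{4n}m^{3n}(2m^{-3})^{3n}=(8/m^2)^n$. The first assertion follows.

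For the second, we show that the first summand has a bounded density and that the second has a small Fourier transform at high frequencies.

\textit{The first summand.} We have $\|\x'\|=1$ and $\E\x'\x'^\top=\mathbf I/m'$. Apply Lemma~\ref{lem:bl} to the projections $\mathbf M\mapsto\mathbf M\w\w^\top$ with weights $m'\Pr\{\x'=\w\}$. By convexity, $D(\A'\x')\le D(\A')/m'$. Let $f'$ be the density of $\A'\x'$, put $b=\frac14\gamma s\log m\ge2$, and let $f_1=f'\,\mathbf 1\{f'\le e^b\phi\}$. The function $h\log h-h+1$ is nonnegative, and it exceeds $(b-1)h$ when $h>e^b$. Hence $\|f'-f_1\|_{L^1}\le2D(\A')/(m'b)$.

\textit{The second summand.} Let $\mu$ be the law of $m^{-4}\A''\x''$ restricted to the event $\A''\in{\cal G}$, and put $f_0=f_1*\mu$. Then
\begin{equation}\label{eq:trunc}
\|f-f_0\|_{L^1}\le\frac{2D(\A')}{m'b}+\Pr\{\A''\notin{\cal G}\}.
\end{equation}
The characteristic function of the uniform law on $[1,2]$ has modulus at most $\min\{1,2/|u|\}$ at $u$. If $\|\bxi\|\ge2m^8$ and $\A''\in{\cal G}$, all but $3n$ columns satisfy $m^{-4}|\bxi^\top\ba_j|\ge2m$. Drawing the $s$ positions one at a time gives
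\begin{equation}\label{eq:high}
|\hat\mu(\bxi)|\le\Big(\frac{3n}{m'-s}+\frac1m\Big)^s\le m^{-\gamma s/2}\qquad(\|\bxi\|\ge2m^8).
\end{equation}

\textit{A kernel that reproduces low frequencies.} A polynomial $p$ of degree less than $s$ satisfies $\max_{[0,1]}|p'|\le2s^2\max_{[0,1]}|p|$, by the Markov brothers' inequality. Hence $|p(0)|\le2\max_I|p|$, where $I=[1/(4s^2),1]$. By the Hahn--Banach theorem, there is a signed measure $\lambda$ on $I$, of total variation at most $2$, with $\int p\,d\lambda=p(0)$ for all such $p$.

Let $\chi_\theta$ be the uniform density on $[-\theta m^{-10},\theta m^{-10}]^n$, and set $\kappa=\int\chi_\theta\,d\lambda(\theta)$. Shifting one coordinate at a time shows that
\begin{equation}\label{eq:shift}
\|\kappa-\kappa(\cdot+\z)\|_{L^1}\le8s^2m^{10}\|\z\|_1\le8m^{12}\|\z\|_1.
\end{equation}
With $U$ uniform on $[-1,1]^n$, we have $\hat\kappa(\bxi)=\E\int\exp(i\theta m^{-10}\bxi^\top U)\,d\lambda(\theta)$. If $\|\bxi\|\le2m^8$, the exponent has modulus at most $1/m$. Taylor expansion in $\theta$ to degree $s-1$ then gives $|1-\hat\kappa(\bxi)|\le2m^{-s}$. Also $|\hat\kappa|\le2$ everywhere. Together with \eqref{eq:high}, this shows that $\Psi=\mu-\mu*\kappa$ satisfies
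\[
\sup|\hat\Psi|\le3m^{-\gamma s/2}.
\]
The measure $\Psi$ is supported in $[-n^{-2},n^{-2}]^n$, since $6s\sqrt n\,m^{-4}+m^{-10}\le n^{-2}$.

\textit{From $L^2$ to $L^1$.} Tile $\R^n$ by the grid of cubes $Q$ of side $1/n$. The function $(f_1\mathbf 1_Q)*\Psi$ is supported on a cube of volume at most $(1+2/n)^n|Q|\le e^2|Q|$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\|(f_1\mathbf 1_Q)*\Psi\|_{L^1}\le e^{b+1}\sup|\hat\Psi|\cdot|Q|\sup_Q\phi.
\]
The upper Riemann sum $\sum_Q|Q|\sup_Q\phi$ factors over coordinates and is at most $(1+1/n)^n\le e$. Therefore
\begin{equation}\label{eq:l1}
\|f_0-f_0*\kappa\|_{L^1}=\|f_1*\Psi\|_{L^1}\le3e^2m^{-\gamma s/4}\le Cm^{-2}.
\end{equation}
Finally,
\[
\|f-f(\cdot+\z)\|_{L^1}\le2\|f-f_0\|_{L^1}+2\|f_0-f_0*\kappa\|_{L^1}+\|\kappa-\kappa(\cdot+\z)\|_{L^1},
\]
and \eqref{eq:trunc}, \eqref{eq:shift} and \eqref{eq:l1} give the stated bound. \qed

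\end{document}
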